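\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\lm{\lambda}
\def\h{\hfill$\triangle$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\bf NECESSARY OPTIMALITY CONDITIONS FOR\\ ONE-SIDED LIPSCHITZIAN DIFFERENTIAL INCLUSIONS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We derive necessary conditions for strong local minimizers of constrained Bolza problems governed by bounded, convex-valued differential inclusions with the relaxed one-sided Lipschitzian (ROSL) property. This answers a question of Mordukhovich and Tian. The right-hand side need only be upper semicontinuous in the state and measurable in time. The classical Euler--Lagrange inclusion is false in this class: the direction of the adjoint arc can be any prescribed measurable function. We replace it by a family of entropy inequalities written in terms of coderivatives, which reduces to the classical inclusion for Lipschitzian dynamics. In general the conditions involve a probability distribution of velocities whose mean is the optimal velocity. They hold at the optimal velocity itself, together with the pointwise maximum principle, if the right-hand side satisfies the modified one-sided Lipschitzian condition or has modulus of continuity $o(\sqrt r)$. This refinement fails for the modulus $O(\sqrt r)$.}

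\section{Introduction and Problem Formulation}

We consider the {\em Bolza problem} $(P)$:
\begin{equation}\label{cost}
\mbox{minimize }\;J[x]:=\ph_0(x(T))+\int_0^Tf(x(t),t)\,dt
\end{equation}
among absolutely continuous solutions $x\colon[0,T]\to\R^n$ of
\begin{equation}\label{di}
\dot x(t)\in F(x(t),t)\;\mbox{ a.e.},\qquad x(0)=x_0,
\end{equation}
that obey the endpoint constraints
\begin{equation}\label{end}
x(T)\in\Omega,\quad\ph_i(x(T))\le0\;\;(1\le i\le m),\quad\ph_i(x(T))=0\;\;(m<i\le m+r).
\end{equation}
The sets $F(x,t)$ are compact and convex, $\Omega$ is closed and convex, and $f(\cdot,t)$ and $\ph_i$ are Lipschitz continuous. If $F_t:=F(\cdot,t)$ is also Lipschitzian, a local minimizer $\ox(\cdot)$ has an absolutely continuous adjoint arc satisfying the {\em Euler--Lagrange inclusion}
\begin{equation}\label{el}
\dot p(t)\in\lm_0\bar\partial f(\ox(t),t)+\co D^*F_t(\ox(t),\dot\ox(t))(-p(t))\quad\mbox{a.e.},
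\end{equation}
and $\dot\ox(t)$ maximizes $\la p(t),\cdot\ra$ over $F(\ox(t),t)$. The notation is recalled in Section~2. See \cite{m95,i97,v00} for this theory and \cite{c05} for its extension to pseudo-Lipschitzian mappings.

Much of the remaining theory of differential inclusions does not need Lipschitz continuity. Under the {\em relaxed one-sided Lipschitzian} (ROSL) condition of Donchev \cite{d91} one has Filippov-type stability and convergence of Euler schemes; see \cite{df,br} and, for recent developments, \cite{bf,jnv}. Donchev, Farkhi and Mordukhovich \cite{dfm} studied approximation and relaxation of Bolza problems under a stronger {\em modified} condition (MOSL). Mordukhovich and Tian \cite{mt} discretized ROSL problems by the implicit Euler scheme and derived optimality conditions for the discrete problems. In \cite[Section~6]{mt} they asked for necessary conditions for the continuous-time problem, at least for favorable classes of ROSL inclusions beyond Lipschitzian ones and sweeping processes.

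The continuous-time conditions known to us for non-Lipschitzian dissipative dynamics use a special structure of the singular term. It is a subdifferential in \cite{b84}, a jump across smooth surfaces in \cite{sa,kks}, and the normal cone to a polyhedron or to an intersection of smooth sets in \cite{chhm,pfs,nz,bbr}. A general ROSL mapping comes with no such splitting and with no control parametrization.

Our main result, Theorem~\ref{main}, gives necessary conditions for {\em every} bounded, upper semicontinuous, convex-valued ROSL inclusion. Three difficulties determine its form and its proof.

The first is a lack of compactness. The ROSL property controls the length of approximate adjoint arcs, but not their rotation. We therefore test the adjoint inclusion against all functions $\Phi(x,p,t)$ whose derivative along this inclusion is bounded below. We call them {\em entropies}, and $|p|^2$ is always one of them. This way of defining solutions is borrowed from measure-valued solutions of conservation laws \cite{dp} and from generalized bicharacteristics \cite{le}.

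The second difficulty is to obtain conditions at the optimal velocity $\dot\ox(t)$, as in \eqref{el}. The usual penalty on $\dot x-\dot\ox$ shifts the argument of the coderivative. In the one-sided estimate this shift is multiplied by $\dot p$, which is unbounded. We show that the product vanishes in the limit if a perturbation of size $\sigma$ in the argument of $F$ moves trajectories by $o(\sqrt\sigma)$. The general ROSL estimate is $O(\sqrt\sigma)$, which is exactly the borderline. The better estimate holds for MOSL mappings and for mappings with modulus of continuity $o(\sqrt r)$.

The third difficulty comes from equality constraints. A penalty weak enough for the preceding argument need not keep minimizers of the perturbed problems near $\dot\ox$. We obtain approximate multipliers from Brouwer's theorem instead of minimization. All approximations are made in continuous time, and the discrete conditions of \cite{mt} are not used.

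Section~2 collects definitions and proves a dual form of the ROSL condition. Section~3 contains the tracking estimate and the topological multiplier rule. The main theorem is proved in Section~4. In Section~5 we deduce that the adjoint arc is absolutely continuous, of bounded variation, or of finite quadratic variation for three classes of inclusions. Section~6 shows that in general its direction is only measurable, and that $o(\sqrt r)$ cannot be replaced by $O(\sqrt r)$. Section~7 states what remains open.

\section{Basic Definitions and Preliminaries}

We write $\B$ for a closed Euclidean unit ball and $\mathcal{CC}(\R^n)$ for the family of nonempty compact convex sets, with the Hausdorff distance $\dist$. The projection of $w$ onto such a set $C$ is $\Pi(w;C)$. The symbol $\bar\partial$ denotes Clarke's generalized gradient in the state variable, and $s^\pm:=\max\{\pm s,0\}$.

\begin{Definition}[ROSL mappings]
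A mapping $F\colon U\to\mathcal{CC}(\R^n)$ on an open set $U\subset\R^n$ is {\sc ROSL} with constant $l\in\R$ if, for all $y,z\in U$ and $v\in F(y)$, some $u\in F(z)$ satisfies
\begin{equation}\label{rosl}
\la v-u,y-z\ra\le l|y-z|^2.
\end{equation}
\end{Definition}

The {\em Hamiltonian} of $F$ and its lower envelope are
$$
H(y,q):=\max_{v\in F(y)}\la q,v\ra,\qquad H_*(y,q):=\lim_{\ve\downarrow0}\;\inf_{|z-y|\le\ve}H(z,q).
$$
They coincide if $F$ is continuous. The ROSL property is equivalent to the inequality $H(y,y-z)-H(z,y-z)\le l|y-z|^2$.

We denote by $N(\cdot;S)$ the limiting normal cone to a locally closed set $S$. It consists of limits of proximal normals at nearby points \cite{rw}. The {\em coderivative} of $F$ is given by
$$
D^*F(y,v)(-q):=\{\xi\in\R^n\mid(\xi,q)\in N((y,v);\gph F)\},
$$
and is empty if $v\notin F(y)$.

A {\em Young measure} on a compact set $C\subset\R^d$ is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $C$. We write $\int g\,d\nu:=\int_0^T\!\int g\,d\nu_t\,dt$. The following facts are standard \cite{ba}. In the weak$^*$ topology, Young measures on $C$ form a compact metrizable convex set. The functional $\nu\mapsto\int g\,d\nu$ is continuous if $g$ is an integrably bounded Carath\'eodory function, and lower semicontinuous if $g$ is a nonnegative normal integrand. If $\nu^k\to\nu$, then
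\begin{equation}\label{supp}
\supp\nu_t\subset\mathop{\rm Lim\,sup}_{k\to\infty}\,\supp\nu^k_t\quad\mbox{for a.e. }t,
\end{equation}
where the right-hand side is the Painlev\'e--Kuratowski outer limit.

The point $u$ in \eqref{rosl} may be far from $v$, whereas the coderivative depends only on the graph near $(y,v)$. The next lemma connects the two by an implicit step, solved by Kakutani's theorem as in \cite{br}. For maximal monotone operators, an inequality of type \eqref{dual} is due to Poliquin and Rockafellar \cite{pr}.

\begin{Lemma}[dual form of one-sided estimates]\label{lemdual}
Let $F\colon U\to\mathcal{CC}(\R^n)$ be upper semicontinuous with values in $M\B$. Let $g\colon\R^n\to\R^n$ and $b\colon\R^n\to\R$ be continuous, and suppose that
$$
H(y-sg(q),q)\ge H(y,q)-sb(q)\quad\mbox{whenever }s>0\mbox{ and }y,\,y-sg(q)\in U.
$$
Then $\la\xi,g(q)\ra\ge-b(q)$ for all $\xi\in D^*F(y,v)(-q)$. In particular, if $F$ is ROSL with constant $l$, then
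\begin{equation}\label{dual}
\la\xi,q\ra\ge-l|q|^2\quad\mbox{for all }\xi\in D^*F(y,v)(-q).
\end{equation}
\end{Lemma}
{\bf Proof.} By continuity of $g$ and $b$, it suffices to treat a proximal normal $(\xi,q)$. For some $C>0$ we then have
\begin{equation}\label{prox}
\la\xi,z-y\ra+\la q,w-v\ra\le C(|z-y|^2+|w-v|^2)\quad\mbox{for }(z,w)\in\gph F.
\end{equation}
Fix a small $s>0$. For $w\in M\B$ put $q_w:=q-2C(w-v)$ and
$$
\Gamma(w):=\{u\in F(y-sg(q_w))\mid\la q_w,u-v\ra\ge-sb(q_w)\}.
$$
The hypothesis shows that $\Gamma(w)\ne\emptyset$. The mapping $\Gamma$ has convex values and closed graph, so it has a fixed point $w$. This point satisfies $\la q,w-v\ra\ge2C|w-v|^2-sb(q_w)$. Taking $z=y-sg(q_w)$ in \eqref{prox} gives
$$
C|w-v|^2\le s\big(\la\xi,g(q_w)\ra+b(q_w)\big)+Cs^2|g(q_w)|^2.
$$
Hence $w\to v$ and $q_w\to q$ as $s\downarrow0$. Dividing by $s$ proves the first assertion. For \eqref{dual}, take $g(q)=q$ and $b(q)=l|q|^2$. \h

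\section{Continuous Tracking and a Topological Multiplier Rule}

Fix a trajectory $\ox(\cdot)$ of \eqref{di} and an open set $U\supset\ox([0,T])$. Our standing assumptions on $F\colon U\times[0,T]\to\mathcal{CC}(\R^n)$ are the following.
\begin{enumerate}
\item[{\bf(H1)}] $F(x,t)\subset M\B$ for some $M>0$ and all $(x,t)$.
\item[{\bf(H2)}] For a.e.\ $t$, the mapping $F_t$ is ROSL on $U$ with a constant $l$ independent of $t$.
\item[{\bf(H3)}] For a.e.\ $t$, the mapping $F_t$ is upper semicontinuous. The graph of $F$ is measurable for the product of the Borel $\sigma$-algebra in $(x,v)$ and the Lebesgue $\sigma$-algebra in $t$.
\end{enumerate}
The next assumption is used only where stated.
\begin{enumerate}
\item[{\bf(H4)}] There is a bounded function $\omega(s,t)\ge0$, measurable in $t$ and nondecreasing in $s$, with $\omega(0+,t)=0$, such that one of the following holds for a.e.\ $t$ and all $y,z\in U$:

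{\bf(a)} for each $v\in F(y,t)$, some $u\in F(z,t)$ satisfies both $|v-u|\le\omega(|y-z|,t)$ and \eqref{rosl}, possibly with a larger constant in place of $l$;

{\bf(b)} $\dist(F(y,t),F(z,t))\le\omega(|y-z|,t)\,|y-z|^{1/2}$.
\end{enumerate}
Up to the requirements on $\omega$, condition (a) is the MOSL property of \cite{dfm}. It holds for control systems $F(x,t)=g(x,W,t)$ with $W$ compact, $g(\cdot,\cdot,t)$ uniformly continuous, and $g(\cdot,w,t)$ one-sided Lipschitzian uniformly in $(w,t)$. No particular modulus of continuity of $g$ is needed.

Choose $\rho>0$ with $\ox([0,T])+4\rho\B\subset U$, and put
$$
S_t:=\{(y,v)\mid y\in\ox([0,T])+\rho\B,\;v\in F(y,t)\}.
$$
Let $\mathcal Y$ be the set of Young measures with $\nu_t(S_t)=1$ a.e. It is compact and convex. The formula
$$
x_\nu(t):=x_0+\int_0^t\!\int v\,d\nu_s(y,v)\,ds
$$
defines a continuous affine mapping from $\mathcal Y$ to $C[0,T]$. As in the decoupling method \cite{c93,v00}, the point $y$ at which $F$ is evaluated is independent of $x_\nu(t)$. For $\sigma>0$ set
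$$
\mathcal Y_\sigma:=\Big\{\nu\in\mathcal Y\;\Big|\;\|x_\nu-\ox\|_\infty\le\rho,\;\int|y-x_\nu(t)|^2\,d\nu\le\sigma^2\Big\}.
$$
The square-root estimate below goes back to \cite{df}. We also need continuous dependence on $\nu$ and the improvement under (H4).

\begin{Lemma}[continuous tracking]\label{track}
Assume {\rm(H1)--(H3)}. There are numbers $\eta(\sigma)>0$, with $\eta(\sigma)=O(\sqrt\sigma)$ as $\sigma\downarrow0$, that have the following property. For all small $\sigma$ and all $h\in(0,\sigma^2]$ there is a continuous mapping $\nu\mapsto z_\nu$ from $\mathcal Y_\sigma$ to $C[0,T]$ such that $z_\nu$ is absolutely continuous and
\begin{equation}\label{z}
z_\nu(0)=x_0,\quad\dot z_\nu(t)\in\overline{\co}\,F(z_\nu(t)+h\B,t)\;\mbox{ a.e.},\quad\|z_\nu-x_\nu\|_\infty\le\eta(\sigma).
\end{equation}
Under {\rm(H4)} one can take $\eta(\sigma)=o(\sqrt\sigma)$.
\end{Lemma}
{\bf Proof.} Write $x=x_\nu$. Let $\chi_h$ be a smooth probability density supported in $h\B$, and let $z=z_\nu$ solve
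$$
\dot z=\int\chi_h(z'-z)\,\Pi\Big(\frac{x(t)-z}{h};F(z',t)\Big)\,dz',\qquad z(0)=x_0,
$$
as long as $d:=x-z$ satisfies $|d|\le\rho$. The right-hand side is bounded, measurable in $t$, and Lipschitzian in $(x,z)$. Thus $z$ is unique, depends continuously on $x$, and satisfies the inclusion in \eqref{z}. The variational inequality for projections gives
\begin{equation}\label{proj}
\la d,\Pi(d/h;F(z',t))\ra\ge H(z',d,t)-2M^2h.
\end{equation}

In what follows $C$ denotes constants independent of $\sigma,h,\nu$. Given $(y,v)\in S_t$ and $|z'-z|\le h$, put $e:=y-z'-d$, so that $|e|\le|y-x|+h$. By (H2), some $u\in F(z',t)$ satisfies $\la d+e,v-u\ra\le l|d+e|^2$. Since $|v-u|\le2M$, we get
\begin{equation}\label{basic}
\la d,v\ra-H(z',d,t)\le C(|d|^2+|e|^2)+2M|e|.
\end{equation}
Average \eqref{proj} and \eqref{basic} over $z'$ and $(y,v)$. This yields
$$
\la d,\dot d\ra\le C|d|^2+Ch+C\int(|y-x|^2+|y-x|)\,d\nu_t.
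$$
By Gronwall's inequality, $\|d\|_\infty^2\le C\sigma$. In particular, $z$ exists on $[0,T]$ when $\sigma$ is small.

Under (H4), the term $2M|e|$ in \eqref{basic} can be replaced by $C\omega(|d|+|e|,t)|e|$. In case (a) this follows from the better bound on $|v-u|$. In case (b), apply (H2) to the points $y$ and $y-d=z'+e$:
$$
\la d,v\ra-H(z',d,t)\le l|d|^2+|d|\,\omega(|e|,t)|e|^{1/2}\le(l+1)|d|^2+\omega(|e|,t)^2|e|.
$$
We already know that $|d|+|e|\le C\sqrt\sigma$ outside the set $\{|y-x|>\sqrt\sigma\}$, whose $\nu$-measure is at most $\sigma$. The Cauchy--Schwarz and Gronwall inequalities now give
$$
\|d\|_\infty^2\le C\sigma^2+C\sigma\Big(\sigma+\int_0^T\omega(C\sqrt\sigma,t)^2dt\Big)^{1/2}.
$$
This is $o(\sigma)$ by dominated convergence. \h

The next lemma belongs to the fixed-point approach to multiplier rules; cf.\ \cite{w83}. Its useful feature is that the multiplier of the localizing function $Q$ is bounded by a multiple of the approximation error.

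\begin{Lemma}[topological multiplier rule]\label{top}
Let $Y$ be a compact metrizable convex subset of a locally convex space, and let $A=(G,Q)\colon Y\to\R^d\times\R$ be continuous. Suppose that, uniformly in $a,b\in Y$,
$$
A(a+\tau(b-a))=A(a)+\tau A'(a;b)+o(\tau)\quad\mbox{as }\tau\downarrow0,
$$
where $A'=(G',Q')$ is continuous on $Y\times Y$ and affine in $b$. Let $G(\bar a)=0$ and $Q(\bar a)\le1/2$ for some $\bar a\in Y$, and put $Y_1:=\{Q\le1\}$. Suppose that $\eta>0$ and that a continuous mapping $\widetilde G\colon Y_1\to\R^d\setminus\{0\}$ satisfies $|\widetilde G-G|\le\eta$ on $Y_1$. Then there are $a\in Y_1$, a unit vector $\Lambda\in\R^d$, and $c\in[0,8\eta]$ such that
$$
\la\Lambda,G'(a;b)\ra+c\,Q'(a;b)\ge0\quad\mbox{for all }b\in Y.
$$
\end{Lemma}
{\bf Proof.} Assume the contrary. For $a\in Y_1$ consider the closed convex cone generated by $A'(a;Y)$ and $(0,1)$. Every vector $(\Lambda,c)$ that is nonnegative on this cone satisfies $c\ge8\eta|\Lambda|$. By separation, the cone contains $(w,1/4)$ whenever $|w|\le2\eta$. Hence there are $s>0$ and $b\in Y$ with
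\begin{equation}\label{dir}
|sG'(a;b)-w|<\eta/2,\qquad sQ'(a;b)<1/3.
\end{equation}
The same pair $(s,b)$ works in a neighborhood of $(a,w)$. Take a finite cover of $Y_1\times2\eta\B$ by such neighborhoods, with pairs $(s_i,b_i)$, and a subordinate partition of unity $\alpha_i$. Then $s:=\sum\alpha_is_i$ and $b:=s^{-1}\sum\alpha_is_ib_i$ are continuous functions of $(a,w)$ that satisfy \eqref{dir}.

For a large integer $N$ define
$$
a_0:=\bar a,\qquad a_{j+1}:=a_j+N^{-1}s(a_j,w)\big(b(a_j,w)-a_j\big),\quad0\le j<N.
$$
The uniform expansion of $A$ gives $Q(a_{j+1})\le Q(a_j)+1/(2N)$ and $|G(a_{j+1})-G(a_j)-w/N|\le\eta/N$. By induction all the points $a_j$ lie in $Y_1$. The point $a_N(w)$ depends continuously on $w$, and $|G(a_N(w))-w|\le\eta$. Therefore $w\mapsto w-\widetilde G(a_N(w))$ maps $2\eta\B$ continuously into itself. Brouwer's theorem produces a zero of $\widetilde G$, a contradiction. \h

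\section{Necessary Optimality Conditions}

A feasible trajectory $\ox(\cdot)$ is a {\em strong local minimizer} for $(P)$ if it minimizes $J$ among the feasible trajectories in some $C[0,T]$-neighborhood of it. On the remaining data we assume:
\begin{enumerate}
\item[{\bf(H5)}] The functions $\ph_0,\ldots,\ph_{m+r}$ and $f(\cdot,t)$ are Lipschitzian on $U$ with constant $L$, the functions $f(x,\cdot)$ are integrable, and $\Omega$ is closed and convex.
\end{enumerate}
We extend these functions to $\R^n$ with the same Lipschitz constant.

\begin{Definition}[entropies]\label{ent}
A $C^2$ function $\Phi(x,p,t)$ on $\R^{2n}\times[0,T]$ is an {\sc entropy} for $F$ along $\ox(\cdot)$ if, for each $R>0$, there are $\ve>0$ and a nonnegative $\mu\in L^1[0,T]$ such that, for a.e.\ $t$,
$$
\la\nabla_p\Phi(y,q,t),\xi\ra\ge-\mu(t)\quad\mbox{whenever }|y-\ox(t)|<\ve,\;|q|<R,\;\xi\in D^*F_t(y,v)(-q).
$$
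Its {\sc production} $E_\Phi(y,v,q,t)$ is the lower semicontinuous hull in $(y,v,q)$ of
$$
\inf\big\{\la\nabla_p\Phi(y,q,t),\xi\ra\;\big|\;\xi\in D^*F_t(y,v)(-q)\big\},\qquad\inf\emptyset:=\infty.
$$
\end{Definition}

The function $E_\Phi$ is a normal integrand, by the measurability of normal cone mappings and inf-projections \cite[Chapter~14]{rw}. Lemma~\ref{lemdual} allows one to find entropies without computing coderivatives. In particular, $|p|^2$ is an entropy by \eqref{dual}. Given $\lm_0\ge0$, we put
$$
\mathcal L\Phi(v,q,t):=\partial_t\Phi+\la\nabla_x\Phi,v\ra+\lm_0\min_{w\in\bar\partial f(\ox(t),t)}\la\nabla_p\Phi,w\ra+E_\Phi(\ox(t),v,q,t),
$$
where the derivatives of $\Phi$ are evaluated at $(\ox(t),q,t)$.

\begin{Theorem}[necessary conditions for ROSL inclusions]\label{main}
Let $\ox(\cdot)$ be a strong local minimizer for $(P)$, and assume {\rm(H1)--(H3)} and {\rm(H5)}.

{\bf(i)} There are $\lm=(\lm_0,\ldots,\lm_{m+r})$, a bounded measurable function $p\colon[0,T]\to\R^n$ with $(\lm,p(T))\ne0$, and a Young measure $\pi$ in the variables $(v,q)\in\R^{2n}$ that satisfy the following conditions.

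$\bullet$ Signs, complementary slackness and transversality: $\lm_i\ge0$ for $0\le i\le m$, $\lm_i\ph_i(\ox(T))=0$ for $1\le i\le m$, and
\begin{equation}\label{tr}
-p(T)\in\bar\partial\Big(\sum_{i=0}^{m+r}\lm_i\ph_i\Big)(\ox(T))+N(\ox(T);\Omega).
\end{equation}

$\bullet$ The maximum condition: for a.e.\ $t$ we have $\int v\,d\pi_t=\dot\ox(t)$, the point $p(t)$ lies in the support of the $q$-marginal of $\pi_t$, and
\begin{equation}\label{max}
v\in F(\ox(t),t),\qquad\la q,v\ra\ge H_*(\ox(t),q,t)\quad\mbox{on }\supp\pi_t.
\end{equation}

$\bullet$ The entropy Euler--Lagrange condition: for every entropy $\Phi$,
\begin{equation}\label{const}
\Phi(\ox(t),q,t)=\Phi(\ox(t),p(t),t)\quad\mbox{on }\supp\pi_t\mbox{ for a.e. }t,
\end{equation}
and, for all $0\le s<t\le T$,
\begin{equation}\label{eel}
\Phi(\ox(t),p(t),t)-\Phi(\ox(s),p(s),s)\ge\int_s^t\!\int\mathcal L\Phi(v,q,\tau)\,d\pi_\tau\,d\tau.
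\end{equation}

$\bullet$ The dissipation inequality: for all $0\le s<t\le T$,
\begin{equation}\label{diss}
|p(s)|\le|p(t)|+\int_s^t\big(l|p(\tau)|+\lm_0L\big)\,d\tau.
\end{equation}

$\bullet$ Constancy of the Hamiltonian: if $F$ and $f$ do not depend on $t$, there is $h_0\in\R$ such that $\la q,v\ra=h_0+\lm_0f(\ox(t))$ on $\supp\pi_t$ for a.e.\ $t$, and
\begin{equation}\label{ham}
H_*(\ox(t),p(t))\le h_0+\lm_0f(\ox(t))\le H(\ox(t),p(t))\quad\mbox{for all }t\in[0,T].
\end{equation}

{\bf(ii)} If {\rm(H4)} also holds, these multipliers can be chosen so that $v=\dot\ox(t)$ on $\supp\pi_t$ for a.e.\ $t$. In particular,
\begin{equation}\label{pmp}
\la p(t),\dot\ox(t)\ra=H(\ox(t),p(t),t)\quad\mbox{a.e.}
\end{equation}
\end{Theorem}
{\bf Proof.} We prove both parts together, taking $\kappa:=0$ for (i) and $\kappa:=1$ for (ii). Decrease $\rho$ so that $\ox(\cdot)$ is optimal among feasible trajectories within uniform distance $2\rho$.

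\medskip\noindent{\em Step 1: approximate multipliers.} Put
\begin{gather*}
\Psi(x):=\big(J[x],\ph_1(x(T)),\ldots,\ph_{m+r}(x(T)),x(T)\big),\qquad\bar a:=\Psi(\ox),\\
Z:=(-\infty,J[\ox]]\times(-\infty,0]^m\times\{0\}^r\times\Omega.
\end{gather*}
Choose $\delta_k\downarrow0$ and $C^1$ functions $w_k$ with $\|w_k-\dot\ox\|_{L^2}\le\delta_k/2$. By Lemma~\ref{track}, we can then choose $\sigma_k\downarrow0$ so that $\eta_k:=\eta(\sigma_k)$ satisfies
\begin{equation}\label{scales}
\frac{\eta_k}{\delta_k^2}\big(1+\|w_k\|_{C^1}\big)^2\to0,\qquad\frac{\kappa\,\eta_k^2}{\sigma_k\delta_k}\to0.
\end{equation}
The second relation is where (H4) is needed. Let $f_k,\ph_i^k$ be the convolutions in $x$ of $f,\ph_i$ with a smooth probability density supported in $\eta_k\B$. Let $\Psi_k$ be the corresponding version of $\Psi$. On $Y:=\mathcal Y\times(Z\cap(\bar a+\B))$ define
\begin{align*}
G(\nu,a)&:=\Psi_k(x_\nu)-\Psi_k(\ox)-(a-\bar a),\\
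Q(\nu,a)&:=\frac1{\sigma_k^2}\int|y-x_\nu(t)|^2d\nu+\frac1{\delta_k^2}\Big(\|x_\nu-\ox\|_{L^2}^2+|a-\bar a|^2+\kappa\int|v-w_k(t)|^2d\nu\Big).
\end{align*}
The mollified functions have bounded second derivatives, and $Q$ is a cubic polynomial along segments. Thus $(G,Q)$ has the expansion required in Lemma~\ref{top}. If $\bar\nu_t$ is the Dirac mass at $(\ox(t),\dot\ox(t))$, then $G(\bar\nu,\bar a)=0$ and $Q(\bar\nu,\bar a)\le1/4$.

The arcs $x_\nu$ are uniformly Lipschitzian. Hence, for large $k$, the inequality $Q(\nu,a)\le1$ implies $\nu\in\mathcal Y_{\sigma_k}$. On $\{Q\le1\}$ we may therefore define the continuous mapping
$$
\widetilde G(\nu,a):=\Psi(z_\nu)+(\eta_k,0,\ldots,0)-a,
$$
with $z_\nu$ from Lemma~\ref{track}. We have $|\widetilde G-G|\le C\eta_k$, where $C$ is independent of $k$ and $h$.

For fixed large $k$, the mapping $\widetilde G$ has no zero if $h$ is small. Otherwise we could let $h\downarrow0$ and extract a uniform limit $z$ of the corresponding arcs $z_\nu$. By the convergence theorem for upper semicontinuous convex-valued inclusions \cite{ac}, $z$ solves \eqref{di}. It also satisfies \eqref{end}, $\|z-\ox\|_\infty\le2\rho$, and $J[z]\le J[\ox]-\eta_k$, contrary to optimality.

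Lemma~\ref{top} now gives a point $(\nu^k,a_k)$ with $Q(\nu^k,a_k)\le1$, a unit vector $\Lambda_k=(\lm^k,\zeta_k)\in\R^{1+m+r}\times\R^n$, and $c_k\in[0,8C\eta_k]$. At this point all directional derivatives of $\la\Lambda_k,G\ra+c_kQ$ within $Y$ are nonnegative. Write
$$
x_k:=x_{\nu^k},\qquad A_k:=c_k/\sigma_k^2,\qquad B_k:=c_k/\delta_k^2.
$$
Then $x_k\to\ox$ uniformly, $a_k\to\bar a$, and $B_k\to0$.

\medskip\noindent{\em Step 2: the approximate adjoint inclusion.} Set $\xi_k(y,t):=2A_k(x_k(t)-y)$ and define $p_k$ by
\begin{align}
\dot p_k(t)&=\lm_0^k\nabla f_k(x_k(t),t)+\int\xi_k\,d\nu^k_t+2B_k(x_k(t)-\ox(t)),\label{pk}\\
-p_k(T)&=\sum_{i=0}^{m+r}\lm_i^k\nabla\ph_i^k(x_k(T))+\zeta_k.\label{pkT}
\end{align}
Variation of $a$ gives $\Lambda_k-2B_k(a_k-\bar a)\in N(a_k;Z)$. Along a subsequence, $\Lambda_k$ converges to a unit vector $(\lm,\zeta)\in N(\bar a;Z)$, and $p_k(T)$ converges to some $p_T$. This proves the sign and slackness conditions. Limits of gradients of mollifications belong to the generalized gradient, so $p_T$ satisfies \eqref{tr}. If $\lm=0$, then $p_T=-\zeta\ne0$.

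After integration by parts, variation of $\nu$ gives $\int\ell_k\,d\nu\le\int\ell_k\,d\nu^k$ for all $\nu\in\mathcal Y$, where
$$
\ell_k(y,v,t):=\la p_k(t),v\ra-A_k|y-x_k(t)|^2-\kappa B_k|v-w_k(t)|^2.
$$
By measurable selection, $\nu^k_t$ is concentrated for a.e.\ $t$ on the maximizers of $\ell_k(\cdot,\cdot,t)$ over $S_t$. Put
$$
q_k(v,t):=p_k(t)-2\kappa B_k(v-w_k(t)).
$$
The gradient of $\ell_k$ in $(y,v)$ is $(\xi_k,q_k)$, and the values of $F$ are convex. Hence, $\nu^k$-a.e.,
\begin{equation}\label{approx}
\la q_k,v\ra=H(y,q_k,t),\qquad\xi_k\in D^*F_t(y,v)(-q_k)\;\mbox{ if }\;|y-\ox(t)|<\rho.
\end{equation}
By \eqref{scales}, $q_k-p_k\to0$ uniformly. The bound $Q\le1$, the Cauchy--Schwarz inequality and \eqref{scales} give the main estimate
\begin{equation}\label{key}
\int|\xi_k|\,\big(|y-x_k|+|q_k-p_k|\big)\,d\nu^k\le2c_k+\frac{4\kappa c_k^2}{\sigma_k\delta_k}\to0.
\end{equation}
Since $x_k\to\ox$ uniformly, it follows that
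\begin{equation}\label{far}
\int_{\{|y-\ox(t)|\ge\ve\}}|\xi_k|\,d\nu^k\to0\quad\mbox{for each }\ve>0.
\end{equation}

\medskip\noindent{\em Step 3: compactness.} On $\{|y-\ox(t)|<\rho\}$, relations \eqref{dual} and \eqref{approx} yield
$$
\la\xi_k,p_k\ra\ge-l|q_k|^2-|\xi_k|\,|q_k-p_k|.
$$
Together with \eqref{pk}, \eqref{key} and \eqref{far}, this gives $\frac{d}{dt}(1+|p_k|^2)\ge-\alpha_k(t)(1+|p_k|^2)$ with $\alpha_k$ bounded in $L^1$. The values $p_k(T)$ are bounded. Hence $p_k$ and $q_k$ are uniformly bounded, say by $R-1$.

Let $\Phi$ be an entropy, with $\ve\le\rho$ and $\mu$ corresponding to $R$. Put $\phi_k(t):=\Phi(x_k(t),p_k(t),t)$. Apply the chain rule, and move the arguments of the derivatives of $\Phi$ from $(x_k,p_k,t)$ to $(y,q_k,t)$. By \eqref{key} and \eqref{far},
\begin{equation}\label{chain}
\begin{split}
\dot\phi_k(t)=\int\Big[&\partial_t\Phi+\la\nabla_x\Phi,v\ra+\lm_0\la\nabla_p\Phi,\nabla f_k(x_k(t),t)\ra\\
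&+\mathbf 1_{\{|y-\ox(t)|<\ve\}}\la\nabla_p\Phi,\xi_k\ra\Big]\,d\nu^k_t+e_k(t),
\end{split}
\end{equation}
where $e_k\to0$ in $L^1$. The integrand is bounded below by $-\mu(t)$ minus a constant. Thus the bounded functions $\phi_k$ have uniformly bounded variation.

The set of entropies has a countable subset that is dense for locally uniform convergence. By Helly's theorem and a diagonal argument, we may assume that $\phi_k(t)$ converges for every $t$ and every $\Phi$ in this subset. It then converges for every $t$ and every entropy.

We pass to a further subsequence with two more properties. First, either $A_k\to\infty$, or $A_k$ is bounded and the arcs $p_k$, which are then uniformly Lipschitzian, converge uniformly. Second, the images $\widehat\nu^k$ of $\nu^k$ under $(y,v)\mapsto(y,v,q_k)$ converge as Young measures. Since $\int|y-\ox(t)|^2d\nu^k\to0$, the limit is the product of the Dirac mass at $y=\ox(t)$ and a measure $\pi_t$ in $(v,q)$.

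\medskip\noindent{\em Step 4: passage to the limit.} Let $P(t)$ be the set of cluster points of $\{p_k(t)\}$. It is nonempty, $P(T)=\{p_T\}$, and
\begin{equation}\label{cluster}
\Phi(\ox(t),q,t)=\lim_{k\to\infty}\phi_k(t)\quad\mbox{for all }q\in P(t)\mbox{ and all entropies }\Phi.
\end{equation}
By \eqref{supp}, the $q$-marginal of $\pi_t$ is supported in $P(t)$ for a.e.\ $t$. For these $t$, let $p(t)$ be a measurable selection of its support. For the other $t$, choose any $p(t)\in P(t)$. Then $p(T)=p_T$, and \eqref{const} follows from \eqref{cluster}.

The convergence $x_k\to\ox$ gives $\int v\,d\pi_t=\dot\ox(t)$. Relations \eqref{supp} and \eqref{approx} give \eqref{max}, because $\gph F_t$ is locally closed and $H_*(\cdot,\cdot,t)$ is lower semicontinuous. If $\kappa=1$, then $Q\le1$ implies $\int|v-\dot\ox(t)|^2d\nu^k\to0$, so $v=\dot\ox(t)$ on $\supp\pi_t$. Since (H4) makes $F_t$ continuous, \eqref{pmp} follows.

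Now integrate \eqref{chain} from $s$ to $t$. The first two terms pass to the limit. For each $\tau$, the distance from $\nabla f_k(x_k(\tau),\tau)$ to $\bar\partial f(\ox(\tau),\tau)$ tends to zero. Up to an error vanishing in $L^1$, the third term is therefore at least the Carath\'eodory integrand $\lm_0\min_{w\in\bar\partial f(\ox(\tau),\tau)}\la\nabla_p\Phi,w\ra$. By \eqref{approx}, the fourth term is at least
$$
\mathbf 1_{\{|y-\ox(\tau)|<\ve\}}\big(E_\Phi(y,v,q_k,\tau)+\mu(\tau)\big)-\mu(\tau).
$$
The first summand is a nonnegative normal integrand evaluated at $(y,v,q_k)$. Lower semicontinuity along $\widehat\nu^k$ and \eqref{cluster} prove \eqref{eel}.

For $\ve>0$, the function $\Phi=(\ve+|p|^2)^{1/2}$ is an entropy by \eqref{dual}, and $\mathcal L\Phi\ge-l|q|^2(\ve+|q|^2)^{-1/2}-\lm_0L$. By \eqref{const}, $|q|=|p(t)|$ on $\supp\pi_t$. Letting $\ve\downarrow0$ in \eqref{eel} gives \eqref{diss}.

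\medskip\noindent{\em Step 5: autonomous data.} Now $S_t=S$ does not depend on $t$. The functions
$$
\mathcal H_k(t):=\max_{(y,v)\in S}\ell_k(y,v,t)-\lm_0^kf_k(x_k(t))
$$
are Lipschitzian and uniformly bounded. For a.e.\ $t$, the derivative of the maximum equals $\partial_t\ell_k$ at every maximizer. Averaging over $\nu^k_t$ and using \eqref{pk}, we find
$$
\dot{\mathcal H}_k=2B_k\la x_k-\ox,\dot x_k\ra+2\kappa B_k\la\dot x_k-w_k,\dot w_k\ra.
$$
This tends to zero uniformly by \eqref{scales}. We may thus choose the subsequence in Step~3 so that $\mathcal H_k$ converges uniformly to a constant $h_0$. The measure $\nu^k$ is concentrated on maximizers, and $\int|\ell_k-\la p_k,v\ra|\,d\nu^k\le c_k\to0$. Hence $\la q,v\ra=h_0+\lm_0f(\ox(t))$ on $\supp\pi_t$ for a.e.\ $t$.

With \eqref{max}, this gives \eqref{ham} a.e. If $A_k$ is bounded, then $p$ is continuous, and \eqref{ham} extends to all $t$ by semicontinuity. If $A_k\to\infty$, fix any $t$ and a subsequence with $p_k(t)\to p(t)$. Taking $y=x_k(t)$ in the maximum gives the left inequality in \eqref{ham}. The right one follows because the $y$-components of the maximizers converge to $\ox(t)$. \h

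\section{Regularity of Adjoint Arcs}

Additional structure of $F$ produces additional entropies. Theorem~\ref{main} then yields more regular adjoint arcs, with no new approximation argument. Following \cite{lv,bf}, we call $F_t$ {\em strengthened one-sided Lipschitzian} with constant $l_1\ge0$ if, for all $y,z\in U$ and $v\in F_t(y)$, some $u\in F_t(z)$ satisfies
$$
(v_i-u_i)(y_i-z_i)\le l_1|y_i-z_i|\,|y-z|,\qquad i=1,\ldots,n.
$$

\begin{Corollary}[special classes of inclusions]\label{cor}
The multipliers of Theorem~{\rm\ref{main}} have the following properties.

{\bf(i)} Take the multipliers of Theorem~{\rm\ref{main}(ii)}. Suppose that, for a.e.\ $t$ in a relatively open interval $I\subset[0,T]$, the mapping $F_t$ is Lipschitzian on $\ox(t)+\ve\B$ with an integrable modulus. Then $p$ is locally absolutely continuous on $I$ and satisfies \eqref{el} there.

{\bf(ii)} If $F_t$ is Lipschitzian in each of $x_1,\ldots,x_{n-1}$ with an integrable modulus, then $p_1,\ldots,p_{n-1}$ are absolutely continuous and $(p_n^\pm)^2$ have bounded variation. In particular, the sums $\sum_j|p(t_{j+1})-p(t_j)|^2$ are bounded over all partitions of $[0,T]$.

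{\bf(iii)} If $F_t$ is strengthened one-sided Lipschitzian uniformly in $t$, then $p$ has bounded variation. More precisely, $p_i^\pm(t)+Ct$ is nondecreasing for some $C$ and all $i$.

{\bf(iv)} If $F$ is autonomous and continuous and $f=0$, then $|p(t)|\ge|H(\ox(T),p(T))|/M$ for all $t$.

In cases {\rm(ii)} and {\rm(iii)} we have $\la p(t),\dot\ox(t)\ra\ge H_*(\ox(t),p(t),t)$ a.e. For continuous $F_t$ this is \eqref{pmp}, obtained without {\rm(H4)}.
\end{Corollary}
{\bf Proof.} If $F_t$ is Lipschitzian with modulus $\mu(t)$ along a unit vector $d$, Lemma~\ref{lemdual} with $g=\pm d$ gives $|\la\xi,d\ra|\le\mu(t)|q|$ for $\xi\in D^*F_t(y,v)(-q)$.

In (i), therefore, $\chi(t)\la d,p\ra$ is an entropy for each $d$ and each smooth $\chi$ with compact support in $I$. On $I$, condition \eqref{const} gives $q=p(t)$, and \eqref{eel} for $\pm d$ gives local absolute continuity. The coderivative is locally bounded and has closed graph, so the infimum in Definition~\ref{ent} is already lower semicontinuous. Differentiating \eqref{eel} shows that, a.e.\ on $I$, the number $\la\dot p(t),d\ra$ is at least the minimum of $\la\cdot,d\ra$ over the compact convex set in \eqref{el}. Separation, with $d$ in a countable dense set, proves \eqref{el}.

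In (ii), the functions $\pm p_i$ with $i<n$ are entropies, and these components are absolutely continuous as before. By \eqref{dual}, $q_n\xi_n\ge-(|l|+n\mu(t))|q|^2$. The same lower bound holds for $\chi'(q_n)\xi_n$ if $\chi\in C^2$ and $\chi'(s)$ lies between $0$ and $s$. Such functions approximate $(s^\pm)^2/2$ locally uniformly. By \eqref{eel}, each of $(p_n^\pm)^2$ is the sum of a nondecreasing and an absolutely continuous function. The last claim of (ii) follows from $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$.

In (iii), apply Lemma~\ref{lemdual} with $g(q)=Dq$ and $b(q)=l_1\sqrt n\,|q|\,|Dq|$, where $D$ is a positive diagonal matrix. Letting $D$ tend to the $i$th coordinate projection gives $q_i\xi_i\ge-l_1\sqrt n\,|q|\,|q_i|$. Hence $\chi'(q_i)\xi_i\ge-l_1\sqrt n\,|q|$ if $\chi\in C^2$, $|\chi'|\le1$ and $s\chi'(s)\ge0$. Approximate $s^\pm$ by such functions and use \eqref{eel}.

In (ii) and (iii) the entropies just found separate points. So $q=p(t)$ on $\supp\pi_t$ by \eqref{const}, and integrating \eqref{max} proves the final assertion. Assertion (iv) follows from \eqref{ham} and $|H(x,p)|\le M|p|$. \h

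\section{Sharpness of the Conditions}

In both results of this section $n=2$, $x_0=0$, $\ox\equiv0$, the endpoint is free, and the costs are smooth. Nontriviality and \eqref{tr} then force $\lm_0>0$, and we normalize $\lm_0=1$.

\begin{Theorem}[arbitrary adjoint directions]\label{rough}
Let $\vartheta\colon[0,T]\to\R$ be measurable and $e:=(\cos\vartheta,\sin\vartheta)$. There is a mapping $F$ satisfying {\rm(H1)--(H4)} such that $\ox\equiv0$ is a strong local minimizer of
$$
J[x]=-\la e(T),x(T)\ra+\int_0^T|x(t)|^2dt,
$$
and every adjoint arc from Theorem~{\rm\ref{main}(ii)} equals $e(t)$ a.e.

If $\vartheta$ is continuous, then $F$ can be chosen jointly continuous. If in addition $\vartheta$ has infinite variation on every interval, then every function of bounded variation that satisfies \eqref{pmp} vanishes a.e. Thus no absolutely continuous arc satisfies both \eqref{tr} and \eqref{pmp}.
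\end{Theorem}
{\bf Proof.} Choose smooth functions $\vartheta_j\to\vartheta$ a.e.\ with $\vartheta_j(T)=\vartheta(T)$. If $\vartheta$ is continuous, choose them to converge uniformly. Put $\tau_1:=0$ and $\tau_{j+1}:=\tau_j+j(1+\|\vartheta_{j+1}-\vartheta_j\|_{C^1})$. Let $\alpha\colon[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Define
$$
\Theta(\exp(-\tau),t):=\vartheta_j(t)+\alpha\Big(\frac{\tau-\tau_j}{\tau_{j+1}-\tau_j}\Big)\big(\vartheta_{j+1}(t)-\vartheta_j(t)\big),\quad\tau\in[\tau_j,\tau_{j+1}].
$$
As $s\downarrow0$, we have $\Theta(s,t)\to\vartheta(t)$ a.e., and $s|\Theta_s|+s|\Theta_{st}|\to0$ uniformly in $t$. In particular, $|\Theta_t|\le C(1+|\log s|)$.

Write $x^\perp:=(-x_2,x_1)$. For $0<|x|\le1$ put
$$
g(x,t):=\Theta_t(|x|,t)\,x^\perp,\qquad W(x,t):=x_1\cos\Theta(|x|,t)+x_2\sin\Theta(|x|,t),
$$
and let both functions vanish at $x=0$. Then $g$ is continuous and $W$ is Lipschitzian. For $x\ne0$,
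\begin{equation}\label{spiral}
|\la\nabla_xg\,q,q\ra|\le|x|\,|\Theta_{st}(|x|,t)|\,|q|^2,\qquad\partial_tW+\la\nabla_xW,g\ra=0.
\end{equation}
Moreover, $\nabla_xW(x,t)\to e(t)$ as $x\to0$ for a.e.\ $t$. On the open unit disc define $F(x,t):=g(x,t)+V(t)$, where
$$
V(t):=\{u\in\B\mid\la\nabla_xW(x,t),u\ra\le|x|^2\mbox{ whenever }0<|x|\le1\}.
$$
By the first relation in \eqref{spiral}, $F$ satisfies (H1)--(H3) and (H4)(a). By the second, every trajectory satisfies $\frac{d}{dt}W(x(t),t)\le|x(t)|^2$ a.e. Since $W(x,T)=\la e(T),x\ra$, we get $J[x]\ge0=J[0]$.

For a.e.\ $t$, all $u\in V(t)$ satisfy $\la e(t),u\ra\le0$. Conversely, if $\la e(t),u\ra<0$, then small positive multiples of $u$ belong to $V(t)$. Thus \eqref{pmp} means that $p(t)=|p(t)|e(t)$ a.e.

By \eqref{spiral}, both $g$ and $-g$ are one-sided Lipschitzian on small discs about $0$, with constants tending to zero with the radius. Lemma~\ref{lemdual}, applied with the fields $q\mapsto\pm q$, shows that $\pm|p|^2$ are entropies with nonnegative production at $y=0$. By \eqref{eel}, $|p(t)|=|p(T)|=1$. Hence $p=e$ a.e.

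If $\vartheta$ is continuous, then $\nabla_xW$ extends continuously to $\B\times[0,T]$. A small positive multiple of $-e(t)$ satisfies all the inequalities defining $V(t)$ strictly, including the limiting one at $x=0$. Therefore $V$ is continuous.

Finally, let $p$ have bounded variation and satisfy \eqref{pmp}. Near a continuity point at which $p\ne0$, the function $p/|p|$ has bounded variation and equals the continuous function $e$ a.e. Then $\vartheta$ has bounded variation there. If $\vartheta$ has infinite variation on every interval, no such point exists, and $p=0$ a.e. \h

\begin{Theorem}[sharpness of the square-root threshold]\label{half}
There is a problem $(P)$ with the following properties. The mapping $F$ satisfies {\rm(H1)--(H3)}, is jointly continuous, and obeys $\dist(F(y,t),F(z,t))\le C|y-z|^{1/2}$. The arc $\ox\equiv0$ is a strong local minimizer. The conclusion of Theorem~{\rm\ref{main}(ii)} fails.
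\end{Theorem}
{\bf Proof.} We make one coordinate grow exponentially along trajectories, in a way that the production of $|p|^2$ at the velocity $v=0$ does not detect.

\medskip\noindent{\em Construction.} Write $x=(x_1,s)$ and $v=(u,w)$. Take a smooth $\chi\colon\R\to[0,1]$ with support in $(1/2,4)$ and $\chi=1$ on $[1,2]$. Put
$$
\gamma(s,t):=\sum_{j\ge0}4^{-j}\chi(2^js)\sin(4^jNt).
$$
At most three terms are nonzero, and $\gamma=0$ for $s\le0$. Hence $|\gamma|\le C_1s^2$, $|\gamma_s|\le C_1|s|$ and, for $s\ne0$, $|\gamma_{ss}|\le C_1$, with $C_1$ independent of $N$. Fix $N:=32\pi(1+C_1)$ and $K:=240(1+C_1)^2$. With $\zeta:=x_1-\gamma(s,t)$, define
\begin{gather*}
\psi(x,u,t):=\frac{1+u}2\sqrt{\zeta^++s^2}+\frac{1-u}2\sqrt{\zeta^-+s^2}-s-\gamma_su+K|s|u^2,\\
F(x,t):=\{(u,w)\mid|u|\le1,\;\psi(x,u,t)\le w\le1\}.
\end{gather*}
Let $U\subset(-1,1)^2$ be an open square about $0$ on which $|\psi|<1$. The mapping $F$ is bounded, convex-valued, jointly continuous, and $1/2$-H\"older in $x$. Also $F(0,t)=[-1,1]\times[0,1]$. Take any $T>1000$ and
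$$
J[x]:=1000\,s(T)-\int_0^Ts(t)\,dt.
$$

\medskip\noindent{\em The ROSL property.} Put $\varrho:=\sqrt{|\zeta|+s^2}$. For $\zeta>0$ and $s\ne0$,
\begin{gather*}
\psi_{x_1}=\frac{1+u}{4\varrho},\qquad\psi_u=\frac{\varrho-|s|}2-\gamma_s+2K|s|u,\\
\psi_s=-\gamma_s\psi_{x_1}+\Big(\frac{1+u}2\,\frac s\varrho+\frac{1-u}2\sgn s-1\Big)-\gamma_{ss}u+Ku^2\sgn s.
\end{gather*}
The expression in parentheses is nonpositive. The case $\zeta<0$ is symmetric. With $C_2:=C_1+2K$ and another constant $C_3$, we obtain
\begin{equation}\label{burg}
\psi_s-\psi_u\psi_{x_1}\le C_2|u|,\qquad|\psi_s|\le C_3\qquad\mbox{whenever }\zeta s\ne0.
\end{equation}
The function $\psi$ is continuous, and locally Lipschitzian in $(x,u)$ away from $x=0$. It follows that $F_t$ is Lipschitzian in $s$ with constant $C_3$.

If $q_2\ge0$, then $H(x,q,t)$ does not depend on $x$. If $q=(a,-1)$, then $H=\max_{|u|\le1}(au-\psi)$. For a.e.\ $x$ and a maximizer $u$ we have $\la q,\nabla_xH\ra=\psi_s-a\psi_{x_1}$. If $|u|<1$, then $a=\psi_u$. If $u=\pm1$, then $\pm(a-\psi_u)\ge0$ and $\pm\psi_{x_1}\ge0$. In all cases \eqref{burg} gives $\la q,\nabla_xH\ra\le C_2\le C_2|q|^2$. Integrating along almost every line parallel to $q$ and using continuity proves (H2) with $l=C_2$.

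\medskip\noindent{\em Optimality.} Consider a trajectory in $U$. Since $\psi\ge0$ for $s\le0$, we have $s(t)\ge0$. For $s>0$ put $\beta:=\min\{|\zeta|/s^2,1\}$. Then $\varrho-s\ge s\beta/3$, so
\begin{equation}\label{grow}
\frac{\dot s}s\ge\frac\beta6-(1+C_1)|u|+Ku^2\ge\frac\beta6-\frac1{960}.
\end{equation}
In particular, $s$ stays positive once it is positive.

Let $s_0:=s(t_0)>0$, and choose $j\ge1$ with $2^js_0\in[1,2)$. Let $I$ be the interval starting at $t_0$ of length $8\pi4^{-j}/N$, and suppose that $I\subset[0,T]$. This length is a common period of the terms of $\gamma(s_0,\cdot)$. Since $|\dot x_1|,|\dot s|\le1$, on $I$ we have
$$
s\le3\cdot2^{-j},\qquad\big|\zeta-x_1(t_0)+\gamma(s_0,t)\big|\le4^{-j}/4.
$$
Testing against $\sin(4^jNt)$ shows that the mean of $4^j|\zeta|$ over $I$ is at least $1/4$. The oscillation of $4^j\zeta$ on $I$ is at most $11$. If $4^j|\zeta|\ge20$ somewhere on $I$, then $\beta=1$ throughout $I$. Otherwise $\beta\ge4^j|\zeta|/20$ on $I$. In either case the mean of $\beta$ is at least $1/80$.

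By \eqref{grow}, $\log s$ increases across $I$ by at least $|I|/960$. Successive intervals of this kind have nondecreasing lengths, all at most $1$. Using \eqref{grow} also on the last, incomplete interval, we get
$$
s(T)\ge s(t)\exp\big((T-t-2)/960\big)\quad\mbox{for all }t\in[0,T].
$$
Hence $\int_0^Ts\,dt\le1000\,s(T)$, that is, $J[x]\ge0=J[0]$.

\medskip\noindent{\em Normals at small velocities.} We claim that
\begin{equation}\label{loc}
\la\xi,q\ra\ge-C_2|u|\,|q|^2\quad\mbox{if }\xi\in D^*F_t(y,(u,w))(-q),\;|u|<1,\;w<1.
\end{equation}
Near such a point, $\gph F_t$ is the epigraph of $\psi$. It suffices to treat proximal normals at points with $w=\psi$. For $y\ne0$, these are nonnegative multiples of $(\xi',\psi_u,-1)$, where $\xi'$ is a convex combination of limits of $\nabla_x\psi$ taken from $\{\zeta s\ne0\}$. Since $\psi_u$ is continuous, \eqref{loc} follows from \eqref{burg}.

For $y=0$, we have $q=(0,-c)$ with $c\ge0$. Along the curve $x=(\gamma(s,t),s)$ with $s\downarrow0$, we have $x_1=O(s^2)$ and $|\psi|\le C_2|u|s$. The proximal inequality gives $\xi_2\le C_2|u|c$, which is \eqref{loc}.

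\medskip\noindent{\em Contradiction.} Suppose that the conclusion of Theorem~\ref{main}(ii) holds. Then $p(T)=(0,-1000)$. By \eqref{max} and \eqref{const}, $\pi_t$ is for a.e.\ $t$ the Dirac mass at $v=0$, $q=p(t)=(0,-|p(t)|)$.

Since $F_t$ is Lipschitzian in $s$, the functions $\pm p_2$ are entropies. By \eqref{eel}, $p_2$ is absolutely continuous and $|\dot p_2+1|\le C_3|p|$ a.e. But $\dot p_2=0$ a.e.\ on $\{p=0\}$, so this set is null.

By \eqref{loc}, the entropy $(\ve+|p|^2)^{1/2}$ has nonnegative production at $v=0$. As $\nabla f=(0,-1)$, inequality \eqref{eel} gives
$$
\big(\ve+|p(T)|^2\big)^{1/2}\ge\int_0^T\frac{|p(t)|}{(\ve+|p(t)|^2)^{1/2}}\,dt.
$$
Letting $\ve\downarrow0$ yields $1000\ge T$, a contradiction. \h

\section{Concluding Remarks}

Theorem~\ref{main} provides necessary conditions for strong local minimizers over the whole class of ROSL dynamics considered in \cite{mt}, and also for discontinuous ones. The latter include sweeping processes over convex sets moving in a Lipschitzian way, after the normal cone is replaced by a multiple of the subdifferential of the distance function \cite{th}. By Theorems~\ref{rough} and \ref{half}, both the loss of regularity of $p$ and the distribution of velocities in $\pi_t$ are unavoidable, even for jointly continuous $F$.

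Several questions remain. We have not treated intermediate local minimizers or integrands that depend on the velocity, because the tracking arcs of Lemma~\ref{track} are controlled only in the uniform norm. The topological argument uses a convex set $\Omega$ and leads to generalized gradients in \eqref{tr}. We do not know whether Theorem~\ref{main}(ii) holds with limiting normals to an arbitrary closed target. We also do not know whether \eqref{pmp} can be added to Theorem~\ref{main}(i) for every continuous ROSL mapping. It holds under (H4), in cases (ii) and (iii) of Corollary~\ref{cor}, and, by \eqref{max}, at almost every time at which $\dot\ox(t)$ is an extreme point of $F(\ox(t),t)$.

\end{document}
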